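# Table-Free Learning for Dynamic Spectrum Access: Near-Optimal Regret in Linear Time and Almost Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler assigns $N$ users to $K\ge N$ channels in each time slot and learns the $NK$ mean rewards from the pairs it schedules. Known policies with near-optimal regret keep a table with one estimate per pair. We show that the table is unnecessary. For every fixed $\delta>0$, we give a policy that performs $O(N)$ operations per slot, stores $\tilde O(N^{1+\delta})$ words, and has regret $\tilde O(N\sqrt{KT})$ for every horizon $T$, where $\tilde O$ hides powers of $\log(KT)$. The time is that of writing down one schedule. The regret is optimal up to logarithmic factors, even among policies with unlimited resources, and the memory is optimal up to a factor $\tilde O(N^\delta)$.

## I Introduction

In dynamic spectrum access, the quality of a channel depends on its user and is revealed only through use. Since a channel can serve one user at a time, the scheduler must learn a maximum weighted matching between $N$ users and $K$ channels while running the network. Its loss against the best fixed matching is the *regret*.

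The authors of [2] showed that it suffices to keep statistics for the $NK$ user-channel pairs, rather than for all matchings. In [3], an upper confidence bound policy of this kind was shown to have regret $O(N\sqrt{KT\log T})$, which is nearly optimal. These policies solve a matching problem in every slot.

Kang [1] asked whether learning is possible with *linear* complexity. The policies of [1] follow the pick-and-compare principle [4]: they remember one matching, draw a challenger, and keep the better one. Their regret is logarithmic in $T$, but the proved coefficient exceeds the number of matchings, and their comparisons rely on the full $N\times K$ table. Later work obtains near-optimal regret with few calls to a matching solver [5] or without a central agent [6]. The table remains in both.

For a single user, a constant number of words suffices [7]. The learner tests the channels one after another and forgets those that lose. Two obstacles arise for matchings.

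First, a pair that is useless now may become useful when other users move, so forgotten pairs must be revisited. The streaming algorithms of [8–10] reach accuracy $\varepsilon$ in about $1/\varepsilon$ passes over exactly known weights. Measuring every weight to accuracy $\varepsilon$ in every pass would take $K/\varepsilon^3$ slots, whereas optimal regret allows $K/\varepsilon^2$.

Second, nearly all slots must be spent on nearly optimal matchings. Testing a pair can displace a long chain of users, and a scheduler without the table does not know where to move them.

In this paper, we overcome both obstacles. To our knowledge, this is the first policy for this problem with near-optimal regret and memory polynomially smaller than $N^2$. We make three contributions.

- We develop a pick-and-compare method that makes many coarse passes and few precise ones, so that all passes together take $\tilde O(K/\varepsilon^2)$ slots.
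- We build a summary of size $\tilde O(N)$ with which *every* pair can be measured inside nearly optimal matchings.
- We combine them to obtain regret $\tilde O(N\sqrt{KT})$ with $O(N)$ operations per slot and memory $\tilde O(N^{1+\delta})$, for all $N\le K$ and all $T$ (Theorem 1). With a unique optimum, the regret is also polylogarithmic in $T$, with a polynomial coefficient (Theorem 2).

Several tools are borrowed. Sampling constraints and doubling the weights of violated ones is due to Clarkson [11], and was applied to streaming matching in [9]. Our first contribution is a noisy, multi-precision form of that method. Exploring a pair at a rate inverse to its gap follows [12], shrinking a set of unresolved edges by sampling follows [13], and expander decompositions come from [14, 15].

Section II gives the model. Sections III and IV develop the two components and prove the upper bounds. Section V gives lower bounds, and Section VI concludes.

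## II System Model

Let $E$ be the set of the $NK$ user-channel pairs, or *edges*, where $K\ge\max\{N,2\}$. In slot $t$, edge $e$ has a reward $X_e(t)\in[0,1]$ with unknown mean $\mu_e$. The matrices $X(t)$ are i.i.d. over time, and their entries may be dependent.

As in the algorithms of [1], a central agent chooses a *schedule* $\mathbf a(t)$, which is a matching that covers all users. It observes the rewards of the scheduled edges only. Let $\mathbf a^*$ be an optimal schedule, $V^*=\langle\mu,\mathbf a^*\rangle$, and $\mathrm{gap}(\mathbf a)=V^*-\langle\mu,\mathbf a\rangle$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\mathrm{gap}(\mathbf a(t)).$$

We also allow smaller matchings, since they can be completed in $O(N)$ operations without increasing the gap. Each observed reward is replaced by a random bit with the same mean. We assume $T\ge K$, as otherwise $\mathcal R(T)\le N\sqrt{KT}$ trivially. We also assume that $T$ is known, which doubling removes.

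The agent is a random access machine with words of $O(\log(KT))$ bits and a source of fresh random words. Its memory includes all work space. The limit of $O(N)$ operations holds in every slot. A computation of $n$ operations therefore occupies $\lceil n/N\rceil$ slots, during which a stored matching is played and its rewards are ignored.

**Parameters.** Fix $\delta\in(0,1/2]$ and $D=\lceil1/\delta\rceil$. Let $\Lambda$ be the least power of two above $C_\delta\log(KT)$, for a sufficiently large constant $C_\delta$. The notation $\tilde O$ hides factors $\Lambda^{O(D)}$. The policy runs in phases with accuracies $\varepsilon=1,\frac12,\frac14,\dots$, all above $1/T$. We set
$$\kappa=\Lambda^{-3},\qquad \alpha=\Lambda^{-5},\qquad s=N\Lambda^5,\qquad \gamma=\frac{\varepsilon}{32\Lambda^6}.$$
A *scale* is a power of two in $[\varepsilon,160N]$. There are at most $\Lambda$ scales, and the largest is denoted $\rho_{\max}$. We write $[u]_+=\max\{u,0\}$.

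Each probabilistic claim in Sections III and IV fails with conditional probability $2^{-\Omega(\Lambda)}$, and a run uses $(KT)^{O(1)}\Lambda^{O(D)}$ such claims. Thus all hold with probability at least $1-1/T$. The lemmas and propositions there are stated on this event.

**Labels and prices.** A *fractional matching* $x$ gives nonnegative masses to edges, with load $x(v)\le1$ at each user or channel $v$. An *entry* is a pair $f=(e,w)$ with a *label* $w\in[0,\mu_e]$. We store fractional matchings as masses on entries, possibly several per edge, and write $\mathrm{val}(x)=\sum_f x_fw\le\langle\mu,x\rangle\le V^*$.

A *price vector* $y$ gives a nonnegative price to each user and channel. For $e=(i,k)$, let
$$y(e)=y_i+y_k,\qquad r_y(e)=y(e)-\mu_e,\qquad |y|=\sum_vy_v.$$
We call $r_y$ the *slack*. We say that $y$ *covers* an entry $(e,w)$ if $y(e)\ge w$. For every fractional matching $x$,
$$|y|-\langle\mu,x\rangle=\langle r_y,x\rangle+\sum_vy_v\,(1-x(v)).\tag{1}$$
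The same identity holds with labels in place of means.

All prices, labels and masses will be dyadic rationals of at most $\Lambda^3$ bits. Indeed, labels and solutions of our linear programs have $O(\Lambda)$ bits. Prices are divided only by powers of two, which adds $O(\Lambda\log\Lambda)$ bits per phase.

**Lemma 1** *(a) A price vector can be* trimmed *to have at most $N$ positive channel prices, without increasing $|y|$ or decreasing any $y(e)$.*

*(b) Given a fractional matching $x$ with support of size $\tilde O(N)$, we can draw in $\tilde O(N)$ operations a matching that contains each edge $e$ with probability $x_e$. If $x$ is labelled, we can also find a matching of value at least $\mathrm{val}(x)$.*

**Proof:** (a) Let $c$ be the $(N+1)$-th largest channel price, if there is one. Replace each channel price $y_k$ by $[y_k-c]_+$ and add $c$ to each user price.

(b) This is dependent rounding [16], performed bit by bit. Suppose all masses are multiples of $2^{-n}$, with $n\ge1$. Split the edges with odd multiples into trails, so that one open trail ends at each odd-degree vertex and none ends elsewhere. Along each trail, add and subtract $2^{-n}$ alternately, with a random first sign. A load changes only if it was an odd multiple of $2^{-n}$, so it stays at most one. Expectations are preserved and one bit disappears.

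For the last claim, use the largest label of each edge and always choose the better sign. ■

Trimmed price vectors take $\tilde O(N)$ words and range over a fixed family of size $2^{O(N\Lambda^3)}$.

## III Multi-Precision Pick-and-Compare

In this section, we define the summary that replaces the table and show how to optimize with it. Section IV constructs the summary.

### 3.1 Guides

An *$\varepsilon$-guide* takes $\tilde O(N)$ words. It consists of a trimmed price vector $z$ with slack $r=r_z$, a matching $\mathbf a^\circ$, a list $H$ of entries, a function $\theta$ on $E$ computable in $\tilde O(1)$ operations, and a procedure Sweep. These satisfy three conditions.

- **(G1)** We have $r\ge\varepsilon$ on $E$, $|z|\le V^*+16\varepsilon N$, and $\mathrm{gap}(\mathbf a^\circ)\le2\varepsilon N$.
- **(G2)** We have $\varepsilon\le\theta\le r$ on $E$. If $y$ covers $H$ and $|y|\le V^*+\varepsilon N$, then $\mu_e-y(e)\le N\Lambda^8\theta(e)$ for all $e$.
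- **(G3)** For $\eta\in[\varepsilon,1]$, Sweep$(\eta)$ reports every edge once, with a label $w_e\ge\mu_e-\alpha(\eta+r(e))$. It uses $\tilde O(N)$ words and $\tilde O(K/(\varepsilon\eta))$ slots. Each matching that it draws has conditional expected gap at most $70\varepsilon N$.

Reports arrive as a stream and are lost unless stored. The matching $\mathbf a^\circ$ is the one played during computations.

For a $1$-guide, give price 2 to each user and 0 to each channel. Take $\theta=1$, $H=\emptyset$ and any $\mathbf a^\circ$. The sweep plays each of the $K$ cyclic shifts $\tilde O(1)$ times and reports its edges with error at most $\alpha$.

### 3.2 The algorithm

Fix an $\varepsilon$-guide and a list $R$ of at most $s$ entries, each with $w\ge\mu_e-r(e)$. We seek a good fractional matching and good prices such that most entries of $R$ have either a large mass or a large slack.

For a list $F$ of entries, define the linear program $\mathrm{LP}(F)$ as follows. Each $f=(e,w)\in F$ has an *ordinary* variable $x_f\ge0$ with unit profit $w$. Each $f=(e,w)\in R$ and each scale $\rho$ have a *bonus* variable $x_{f,\rho}\in[0,\gamma/\rho]$ with unit profit $w+\rho$. All variables together must form a fractional matching, and we maximize the profit. The bonuses total at most $\gamma s\Lambda$, so
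$$\mathrm{profit}(x)\le\mathrm{val}(x)+\varepsilon N/32.\tag{2}$$
The dual minimizes, over price vectors that cover $F$,
$$\Phi(y)=|y|+\sum_{f\in R}\sum_\rho\frac\gamma\rho\,q_{f,\rho}(y),\qquad q_{f,\rho}(y)=[w+\rho-y(e)]_+.$$
The function $\Phi$ is convex, does not depend on $F$, and does not increase under trimming.

Let $b$ be the least positive integer with $2^{bD}\ge(2/\kappa)\min\{N\Lambda^8,1/\varepsilon\}$. Set
$$B=2^b,\qquad P=4\Lambda^5,\qquad M=BP,\qquad d_\ell(e)=r(e)+2^\ell\theta(e).$$
Then $B^D=\tilde O(\min\{N,1/\varepsilon\})$.

Algorithm 1 makes $M$ recursive calls. For each $u\in\{0,\dots,b\}$, we divide these calls into consecutive *$u$-epochs* of length $B/2^u$.

Fix the level $\ell$, an index $u$ and an edge $e$. For each completed $u$-epoch, take the minimum of $y_\tau(e)$ over its calls $\tau$. Sort these minima as $\nu_1\le\nu_2\le\cdots$, and continue the sequence with $+\infty$. Define
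$$h_e(w)=\min_{n\ge0}\left\{n+8\Lambda^4\left[\frac{w-\nu_{n+1}}{z(e)-w+2^{\ell+u}\theta(e)}-\alpha\right]_+\right\}.\tag{3}$$
This counts the epochs in which $e$ was underpriced, smoothed so that it tolerates errors in $w$.

**Algorithm 1** Refine$(\ell,F)$.

1. If $\ell=bD$, return optimal primal and dual solutions of $\mathrm{LP}(F)$, with the dual trimmed.
2. For $\tau=1,\dots,M$:
   - **Pick.** For each $u$ such that a $u$-epoch starts at $\tau$, run Sweep$(\min\{1,2^{\ell+u}\varepsilon\})$. Replace $F_u$ by $MN\Lambda^4$ independent draws from the reports, with probabilities proportional to $2^{\lfloor h_e(w_e)\rfloor}$.
   - Set $(x_\tau,y_\tau)\leftarrow$ Refine$(\ell+b,\,F\cup F_0\cup\dots\cup F_b)$, and store $y_\tau$.
   - **Compare.** Keep only the most profitable $x_\tau$ found so far.
3. Return the kept $x_\tau$ and the trimmed average of $y_1,\dots,y_M$.

The procedure Solve$(R)$ computes $(x,\hat y)=\mathrm{Refine}(0,H)$. It forms $(1-\kappa)\hat y+\kappa z$, adds $\varepsilon$ to every user price, and trims the result to obtain $y$.

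Before returning $(x,y)$, it reduces the number of positive ordinary variables to at most $2N$. Merge all channels of load below one into one node, which leaves at most $2N+1$ nodes. While there are more than $2N$ positive ordinary variables, they contain a cycle. Shift mass alternately around it, in a direction that does not lower the value, until a variable vanishes or another channel reaches load one.

**Complexity.** Level $\ell$ is invoked $M^{\ell/b}=\tilde O(2^\ell)$ times. Hence there are $\tilde O(2^{\ell+u})$ sweeps with indices $(\ell,u)$, where $2^{\ell+u}\le B^D=\tilde O(1/\varepsilon)$. Each takes $\tilde O(K/(2^{\ell+u}\varepsilon^2))$ slots, and evaluating (3) adds $\tilde O(KB)$ slots.

To sample within this time, buffer as many reports as there are draws. Replace each current draw by a weighted draw from the buffer, with probability equal to the buffer's share of the weight seen so far.

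There are $\tilde O(1/\varepsilon)$ linear programs. Each is a minimum-cost flow problem with $\tilde O(NB)$ arcs. Capacity scaling [17] solves it in $\tilde O(N^2B^2)$ operations, hence $\tilde O(K/\varepsilon)$ slots, and in linear space. The same bound covers the final cycle shifts.

Altogether, Solve takes $\tilde O(K/\varepsilon^2)$ slots and $\tilde O(NB)\le\tilde O(N^{1+\delta})$ words.

### 3.3 Performance evaluation

For $f\in R$, write $x_f^+=\sum_\rho x_{f,\rho}$.

**Proposition 1** *The output of* Solve$(R)$ *satisfies the following.*

*(a) $r_y\ge\varepsilon$ on $E$, and $|y|\le V^*+2\varepsilon N$.*

*(b) $x$ has $\tilde O(N)$ entries, and $\mathrm{val}(x)\ge V^*-\varepsilon N$.*

*(c) All but $O(s/\Lambda^2)$ entries $f=(e,w)$ of $R$ have $x_f^+\ge\gamma/\big(16(r_y(e)+r(e))\big)$.*

The idea is that an average of prices can tolerate an error of size $\eta$ in a fraction $\varepsilon/\eta$ of its terms. The sample that guards against such errors must then be renewed about $\eta/\varepsilon$ times. But these errors are visible to a sweep of precision $\eta$, so each precision costs about $K/\varepsilon^2$ slots in total. The recursion limits the history that has to be stored.

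By induction, the prices returned by Refine$(\ell,F)$ cover $F$. We use this in the next lemma.

**Lemma 2** *In an invocation at level $\ell<bD$, for every $e$ and $u$, at most $\Lambda$ of the $u$-epochs contain a call with $\mu_e-y_\tau(e)>\frac\kappa4d_{\ell+u}(e)$.*

**Proof:** Fix $u$, and write $d=d_{\ell+u}$ and $W_e=2^{h_e(\mu_e)}$. Initially $W_e=1$. We show by induction that an epoch of length $L$ multiplies $\sum_eW_e$ by at most $1+L/M$. The total then stays below $3NK$, and hence $h_e(\mu_e)\le\Lambda$ throughout.

We first compare the sampling weights with $W$. By (G3), $0\le\mu_e-w_e\le\alpha d(e)$. Let $g$ and $\tilde g$ be the fraction in (3) at $\mu_e$ and at $w_e$, respectively. The first denominator is $d(e)$ and the second lies in $[d(e),(1+\alpha)d(e)]$. Therefore
$$[\tilde g-\alpha]_+\le[g-\alpha]_+\le(1+\alpha)\big([\tilde g-\alpha]_++\alpha\big).$$
It follows that
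$$h_e(w_e)\le h_e(\mu_e)\le(1+\alpha)\big(h_e(w_e)+8/\Lambda\big)\le h_e(w_e)+1.$$
Thus the sampling weight of $e$ lies in $[W_e/4,W_e]$.

For a trimmed price vector $y$, let $Y_y=\{e:\mu_e-y(e)>\alpha d(e)\}$. Condition on the reports. If $Y_y$ has more than a $1/M$ share of $W$, then $F_u$ misses it with probability at most $\exp(-N\Lambda^4/4)$. By a union bound over all $y$, the sample meets every such set.

Each $y_\tau$ in the epoch covers $F_u$, so $F_u$ misses $Y_{y_\tau}$. The union of these $L$ sets therefore has at most an $L/M$ share of $W$.

Inserting a new minimum in the sequence $\nu$ raises (3) by at most one, since we may replace $n$ by $n+1$. If $e$ is outside the union, the new minimum is at least $\mu_e-\alpha d(e)$. The positive terms in (3) are then unchanged, and so is $h_e(\mu_e)$. This proves the induction step.

Finally, $h_e(\mu_e)\le\Lambda$ gives an $n\le\Lambda$ with $(\mu_e-\nu_{n+1})/d(e)\le\alpha+\kappa/8\le\kappa/4$. ■

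**Lemma 3** *If $F\supseteq H$, the output $(x,y)$ of* Refine$(\ell,F)$ *satisfies $\Phi(y)\le\mathrm{profit}(x)$ and $\mu_e-y(e)\le\frac\kappa2d_\ell(e)$ for all $e$.*

**Proof:** The first claim follows from duality at level $bD$ and from convexity at the other levels.

At level $bD$, (2) gives $|y|\le V^*+\varepsilon N$. By (G2) and $\mu_e\le1$,
$$\mu_e-y(e)\le\min\{N\Lambda^8,1/\varepsilon\}\,\theta(e)\le\tfrac\kappa2d_{bD}(e).$$

At a level $\ell<bD$, put $v_\tau=(\mu_e-y_\tau(e))/d_\ell(e)$ and $\beta=\kappa/4$. Note that $d_{\ell+u}\le2^ud_\ell$. By induction, $v_\tau\le B$. By Lemma 2, the fraction of calls with $v_\tau>\beta2^u$ is at most $\Lambda/(2^uP)$. Hence
$$\frac1M\sum_\tau v_\tau\le\beta+\sum_{u=0}^{b-1}\beta2^{u+1}\frac{\Lambda}{2^uP}+B\frac{\Lambda}{BP}\le\beta+\frac{\Lambda^2}P=\frac\kappa2.$$
Trimming preserves this bound. ■

**Proof of Proposition 1:** Since $d_0\le2r$, Lemma 3 and (2) give
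$$\hat y(e)\ge\mu_e-\kappa r(e),\qquad |\hat y|\le\mathrm{val}(x)+\varepsilon N/32.\tag{4}$$
Part (a) follows from (4), (G1) and the definition of $y$.

By (1), $\langle r,\mathbf a^*\rangle\le16\varepsilon N$. Summing the first inequality of (4) over $\mathbf a^*$ gives $V^*\le|\hat y|+16\kappa\varepsilon N$. This proves (b).

For (c), consider $x$ before the cycle shifts, which leave the bonus variables unchanged. By (1), $\langle r,x\rangle\le17\varepsilon N$. Using $|\hat y|\ge\sum_ex_e\hat y(e)$ and (4), we get
$$0\ge\Phi(\hat y)-\mathrm{profit}(x)\ge-17\kappa\varepsilon N+\sum_{f,\rho}q_{f,\rho}(\hat y)\left(\frac\gamma\rho-x_{f,\rho}\right).$$
Every term of the last sum is nonnegative.

For $f=(e,w)\in R$, let $\sigma=r_y(e)+r(e)\in[2\varepsilon,20N]$, and choose the scale $\rho\in[4\sigma,8\sigma)$. We have $\hat y(e)-w\le2r_y(e)+r(e)\le\rho/2$, so $q_{f,\rho}(\hat y)\ge\rho/2$. If $f$ violates the bound in (c), then $x_{f,\rho}<\gamma/(2\rho)$, and its term is at least $\gamma/4$. There are at most $68\kappa\varepsilon N/\gamma=O(s/\Lambda^2)$ such entries. ■

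## IV Sweeping in Randomized Orders

In this section, we turn an $\varepsilon$-guide into an $\varepsilon/2$-guide. Proposition 1 handles only the entries of a small list, while a sweep must reach all edges. We bridge this difference with well-connected clusters of sampled edges, through which displaced users can be rerouted.

### 4.1 Building the next guide

Let $c_j=\big(\frac{\Lambda+1}{\Lambda-1}\big)^{\Lambda+1-j}$, so that $8\ge c_1\ge\dots\ge c_{\Lambda+1}=1$.

**Algorithm 2** Update.

Set $z_0=z$ and $\Theta_0\equiv\rho_{\max}$. For $j=1,\dots,\Lambda$:

1. Run Sweep$(\varepsilon)$ of the old guide. Let $U_j$ be the set of reported edges with
$$z_{j-1}(e)-w_e\le(1+1/\Lambda)\,c_j\,\Theta_{j-1}(e).$$
Without storing $U_j$, count it and draw from it two independent uniform samples $R_j$ and $R'_j$ of $s$ entries, with replacement. Let $p_j$ be the largest power of two not above $\min\{1,s/|U_j|\}$. If $U_j$ is empty, both samples are empty and $p_j=1$.
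2. Set $(x^j,y^j)\leftarrow\mathrm{Solve}(R_j)$. Obtain $z_j$ by trimming $(1-1/\Lambda)z_{j-1}+y^j/\Lambda$.
3. For every scale $\rho$, define the $(j,\rho)$-testable edges as below.
4. Let $\theta_j(e)$ be the largest scale $\rho$ at which $e$ is not $(j,\rho)$-testable, or 0 if there is none. Let $\Theta_j=\min\{\Theta_{j-1},\theta_j\}$.

We now describe step 3. A channel is *heavy* if its load in $x^j$ exceeds $1/2$, and *light* otherwise. The *nodes* are the users, the heavy channels, and one node that merges all light channels. There are at most $3N+1$ nodes. With the labels of step 1, let
$$A_{j,\rho}=\{e\in U_j:z_j(e)-w_e\le16\rho\},\qquad m_\rho=\frac{\gamma}{512\Lambda\rho}.$$
Form a multigraph on the nodes from the entries $f$ of $R_j$ that lie in $A_{j,\rho}$ and have $x^+_f\ge m_\rho$ in $x^j$.

We partition the nodes into *clusters* by the recursive spectral method [14]. The volume of a node set is the sum of its degrees. The conductance of a cut is its number of edges divided by the smaller of the two volumes. Isolated nodes form their own clusters.

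Within each current part, we look for a cut of conductance at most $\Lambda^{-3}$ and split along it. By Cheeger's inequality, the power method with $\Lambda$ repetitions finds such a cut in $\tilde O(N)$ operations unless the part has conductance $\Omega(\Lambda^{-6})$. There are at most $3N$ splits. Charging each cut to its smaller side shows that $O(s\Lambda^{-3}\log s)=O(s/\Lambda^2)$ edges are cut.

Delete the cut edges and call the remaining graph $G_{j,\rho}$. Each cluster with at least two nodes is connected and has conductance at least $\Lambda^{-7}$.

A *star* is the set of all edges of $E$ at one node, or at one light channel. Let $\deg S$ be the number of edges of $G_{j,\rho}$ in star $S$. The star is *crowded* if $R'_j$ has more than $16\deg S+\Lambda^3$ entries in $S\cap A_{j,\rho}$. An edge of $E$ is *$(j,\rho)$-testable* if its two nodes lie in one cluster and it belongs to no crowded star.

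The new guide has prices $z'=z_\Lambda$ and the function $\theta'=\max\{\varepsilon/2,\Theta_\Lambda\}$. Its list $H'$ consists of the entries of $x^1,\dots,x^\Lambda$. Its matching is obtained from $x^\Lambda$ by the last claim of Lemma 1(b).

The guide also stores the $x^j$, the $p_j$, the graphs, the clusters and the lists of crowded stars. This takes $\tilde O(N)$ words, and testability can be checked in $\tilde O(1)$ operations. The old guide is then discarded. Update takes $\tilde O(K/\varepsilon^2)$ slots and $\tilde O(N^{1+\delta})$ words.

### 4.2 The new sweep

Each user visits the channels in its own random order, which we store implicitly by nested scrambling [18]. Pad the channel set to size $2^n<2K$, ignoring the padded edges. Draw a hash function $\chi$ whose values are $n\Lambda$-wise independent uniform bits. It takes $\tilde O(1)$ words.

The *position* of edge $(i,k)$ is the $n$-bit number whose bit $t$ is
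$$k_t\oplus\chi(i,\,t,\,\text{the bits of }k\text{ below }t).$$
For each user this is a bijection, and it can be inverted bit by bit. A *window* of rate $2^{-q}$ consists of the edges whose positions have given leading $q$ bits. Note that $p_j\ge2^{-n}$.

**Algorithm 3** Sweep$(\eta)$ of the new guide.

Draw $\chi$. Go through the positions in increasing order, putting their edges in buffer 1. Whenever a window of rate $p_j$ ends, process buffer $j$, taking smaller $j$ first. To process buffer $j$, do the following for $\rho=\rho_{\max},\rho_{\max}/2,\dots,\varepsilon$, until it is empty.

1. Move the edges that are not $(j,\rho)$-testable to buffer $j+1$.
2. Measure the set $Q$ of remaining edges, obtaining labels $w_e\ge\mu_e-\alpha\rho/4$.
3. Report and remove each $e$ for which $z'(e)-w_e>\rho/2$ or $\rho\le\eta$.

If $\alpha\rho\ge4$, step 2 returns zero labels. Otherwise it uses the fractional matching of Lemma 6 below, which gives mass at least
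$$\xi_\rho=\frac{m_\rho}{16\Lambda^{11}}$$
to every edge of $Q$. With $n_\rho=64\Lambda/(\alpha\rho)^2$, it plays $2n_\rho/\xi_\rho$ independent matchings drawn by Lemma 1(b).

By Chernoff's bound, each edge of $Q$ is observed at least $n_\rho$ times. Its label is $[\bar\mu_e-\alpha\rho/8]_+$, where $\bar\mu_e$ is the mean of its first $n_\rho$ observations. Hoeffding's inequality gives the required accuracy. The step takes $\tilde O(1/(\varepsilon\rho))$ slots.

### 4.3 Performance evaluation

**Proposition 2** *Given an $\varepsilon$-guide,* Update *returns an $\varepsilon/2$-guide. The hidden factors in its bounds do not depend on the old guide.*

We need three facts. Every edge is resolved in some round of Update. A window contains few edges of any uncrowded star. Such a batch of edges can be inserted in $x^j$ at little cost.

Write $r_j=r_{z_j}$ and $r'=r_\Lambda$. Proposition 1(a) and the definition of $z_j$ give
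$$r_j\ge(1-1/\Lambda)\,r_{j-1}+r_{y^j}/\Lambda,\qquad r_j\ge\max\{\varepsilon,r/4\},\qquad |z_j|\le V^*+16\varepsilon N.\tag{5}$$
The labels in step 1 of Update have error at most $2\alpha r(e)$. Hence, for each such label and every $0\le l\le\Lambda$,
$$r_l(e)\le z_l(e)-w_e\le(1+1/\Lambda)\,r_l(e).\tag{6}$$
For $1\le j\le\Lambda+1$, let $C_j=\{e:r_{j-1}(e)\le c_j\Theta_{j-1}(e)\}$. By (6), $C_j\subseteq U_j$ for $j\le\Lambda$.

**Lemma 4** *We have $U_{j+1}\subseteq U_j$ and $|U_{j+1}|\le|U_j|/2$ for $j<\Lambda$, and $C_{\Lambda+1}=\emptyset$. Moreover, every star $S$ that is not crowded at $(j,\rho)$ satisfies*
$$p_j\,|S\cap A_{j,\rho}|\le32\deg S+4\Lambda^3.\tag{7}$$

**Proof:** Let $U^+=\{e:r_j(e)\le(1+1/\Lambda)c_{j+1}\Theta_j(e)\}$. This set contains $C_{j+1}$, and also $U_{j+1}$ if $j<\Lambda$. By (5) and the choice of $c_j$, we have $U^+\subseteq C_j\subseteq U_j$.

An edge $e\in U^+$ has $0<r_j(e)\le8\theta_j(e)$. For $\rho=\theta_j(e)$, it is therefore a non-testable edge of $A_{j,\rho}$, by (6). It suffices to show that such edges, over all scales, form at most half of $U_j$. Then $|C_{\Lambda+1}|\le NK2^{-\Lambda}<1$.

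Assume $U_j\ne\emptyset$, condition on the reports, and put $\lambda(Y)=s|Y|/|U_j|$ for $Y\subseteq U_j$. Fix $\rho$ and write $A=A_{j,\rho}$.

The sample $R'_j$ is independent of $A$, the stars and $G_{j,\rho}$. By Chernoff's bound, its count in each $S\cap A$ lies between $\lambda(S\cap A)/2-\Lambda$ and $2\lambda(S\cap A)+\Lambda$. This proves (7). It also shows that every crowded star has
$$\lambda(S\cap A)\ge8\deg S.\tag{8}$$

The non-testable edges of $A$ form the union of four sets. The first consists of those that join different clusters. The other three consist of those in crowded stars at users, at channel-side nodes, and at single light channels. Stars of one type are disjoint.

These sets depend on $R_j$, so we need a uniform bound. Given the reports, each is determined by $z_j$, $\rho$, the heavy channels, a partition of the nodes, and at most $s/\Lambda^3$ stars. This description has $O(N\Lambda^3)=O(s/\Lambda^2)$ bits. For a fixed $Y$, we have $\mathbb P(|R_j\cap Y|\le\lambda(Y)/2-t)\le\exp(-t)$. A union bound over descriptions gives, for all four sets,
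$$\lambda(Y)\le2|R_j\cap Y|+O(s/\Lambda^2).\tag{9}$$

For $e\in A$, (5) gives $r_{y^j}(e)+r(e)\le(\Lambda+4)r_j(e)\le32\Lambda\rho$. By Proposition 1(c) and the bound on cut edges, all but $O(s/\Lambda^2)$ entries of $R_j$ in $A$ belong to $G_{j,\rho}$.

For the first set, (9) now gives $\lambda(Y)=O(s/\Lambda^2)$. For each of the others, (8) and (9) give $\lambda(Y)\le\lambda(Y)/4+O(s/\Lambda^2)$, with the same conclusion. The sum over all scales is $O(s/\Lambda)\le s/2$. ■

**Lemma 5** *Let $Y\subseteq E$ be fixed before $\chi$ is drawn. A window of rate $p$ contains at most $2p|Y|+2\Lambda$ edges of $Y$.*

**Proof:** Let $p=2^{-q}$. Two edges with the same user and the same lowest $n-q$ channel bits cannot both lie in the window. Edges that differ in these data depend on disjoint sets of $q$ hash values. Thus any $\Lambda$ distinct edges all lie in the window with probability at most $p^\Lambda$.

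The count $Z$ satisfies $\mathbb E\binom Z\Lambda\le(p|Y|)^\Lambda/\Lambda!$. By Markov's inequality, it exceeds the stated bound with probability at most $2^{-\Lambda}$. ■

We apply Lemma 5 to the sets $U_j$ and $S\cap A_{j,\rho}$. The next lemma then holds for every eligible $Q$, however it was selected.

**Lemma 6** *Let $Q\subseteq A_{j,\rho}$ be a set of $(j,\rho)$-testable edges in one window of rate $p_j$. In $\tilde O(N)$ operations we can find a fractional matching $x'$, with support of size $\tilde O(N)$, such that $x'_e\ge\xi_\rho$ on $Q$ and $V^*-\langle\mu,x'\rangle\le35\varepsilon N$.*

**Proof:** By Lemma 5 and (7), we have $|Q|\le3s$ and $|Q\cap S|\le\Lambda^4\max\{1,\deg S\}$ for every star $S$.

*Routing.* Let each user supply, and each channel-side node demand, as many units as it has edges in $Q$. Supply equals demand within each cluster. A node that meets $Q$ lies in a cluster with at least two nodes, so its supply or demand is at most $\Lambda^4$ times its degree in $G_{j,\rho}$. Give every edge of $G_{j,\rho}$ capacity $2\Lambda^{11}$ in each direction.

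Consider a flow that routes part of the supply, and a subset $Y$ of a cluster with at most half of its volume. The net flow across the cut $\partial Y$ is at most $\Lambda^4\mathrm{vol}(Y)\le\Lambda^{11}|\partial Y|$ in absolute value. In either direction, at least a quarter of the cut edges are therefore unsaturated.

Hence forward and backward balls in the residual graph grow in volume by a factor $1+\Lambda^{-7}/4$ per step, until they exceed half the cluster's volume. Any two nodes of a cluster are thus at residual distance $O(\Lambda^8)$. The blocking flow algorithm [19] routes all supply in $O(\Lambda^8)$ rounds. Since the total supply is at most $3s$, it takes $\tilde O(N)$ operations.

*Feasibility.* Let $g_f$ be the signed flow on entry $f$ from its user to its channel, and set
$$x'=x^j+\xi_\rho(\mathbf 1_Q-g).$$
Each $f$ in $G_{j,\rho}$ has $|\xi_\rho g_f|\le m_\rho/8\le x_f^+/8$. So $x'\ge0$, and $x'\ge\xi_\rho$ on $Q$. The loads of users and heavy channels do not change. A light channel with star $S$ has $m_\rho\deg S\le1/2$, so its new load is at most
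$$\tfrac98\cdot\tfrac12+\xi_\rho\Lambda^4\max\{1,\deg S\}<1.$$

*Value.* Apply (1) with prices $z_j$. For $x^j$, all terms on the right are nonnegative and total at most $17\varepsilon N$. In passing to $x'$, each old edge term grows by a factor at most $9/8$. The term of a light channel at most doubles, because $1-x^j(k)\ge1/2$. The edges of $Q$ add at most $16\rho\,\xi_\rho|Q|\le\varepsilon N$. Thus $|z_j|-\langle\mu,x'\rangle\le35\varepsilon N$, and $V^*\le|z_j|$ completes the proof. ■

**Proof of Proposition 2:** We check the three conditions with $\varepsilon/2$ in place of $\varepsilon$.

*(G1).* By (5), $r'\ge\varepsilon$. Since $(1-1/\Lambda)^\Lambda\le0.37$, Proposition 1(a) gives
$$|z'|\le V^*+(2+14\cdot0.37)\varepsilon N\le V^*+8\varepsilon N.$$
The new matching has gap at most $\varepsilon N$ by Proposition 1(b).

*(G2).* Since $C_{\Lambda+1}=\emptyset$, every edge has $\Theta_\Lambda(e)<r'(e)\le\rho_{\max}$. Hence $\varepsilon/2\le\theta'\le r'$, and $e$ is $(j,\rho)$-testable for some $j$ at the scale $\rho=2\theta'(e)$.

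Let $y$ cover $H'$, with $|y|\le V^*+\varepsilon N/2$. Apply the labelled form of (1) to $x^j$, once with $y$ and once with $z'$. In each case the terms are nonnegative and total at most $9\varepsilon N$. For $\psi=y-z'$, it follows that
$$\sum_{f\in G_{j,\rho}}|\psi(f)|\le\frac{18\varepsilon N}{m_\rho},\qquad |\psi_k|\le18\varepsilon N\ \text{ for every light channel }k.$$

Join the two nodes of $e$ by a simple path in $G_{j,\rho}$. It visits the merged node at most once. The alternating sum of $\psi(f)$ along the path therefore equals $\psi(e)$, up to at most two light-channel terms. Thus
$$\mu_e-y(e)\le|\psi(e)|\le\frac{18\varepsilon N}{m_\rho}+36\varepsilon N=O(N\Lambda^7\rho)\le N\Lambda^8\theta'(e).$$

*(G3).* An edge present at scale $\rho$ has $r'(e)\le\rho$. This is true at $\rho_{\max}$, and step 3 preserves it. An edge moved out of buffer $j$ therefore has $r'(e)\le\theta_j(e)$.

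Consequently, every edge in buffer $j$ has $r'(e)\le\Theta_{j-1}(e)$. By (5), $r_{j-1}\le c_jr'$, so the edge lies in $C_j$. By Lemma 4, buffer $\Lambda+1$ stays empty.

The rates $p_j$ are nondecreasing, so the windows are nested. Buffer $j$ thus holds only edges of $U_j$ from one window of rate $p_j$, and there are at most $3s$ of them. An edge present at scale $\rho$ has $r_j(e)\le4r'(e)\le4\rho$, and lies in $A_{j,\rho}$ by (6). So Lemma 6 applies to every measurement. Each drawn matching has expected gap at most $70(\varepsilon/2)N$.

An edge reported with $\rho\le\eta$ has error at most $\alpha\eta$. Any other reported edge has $r'(e)>\rho/2-\alpha\rho/4\ge\rho/4$, and so has error at most $\alpha r'(e)$. Since $r'\ge\varepsilon$, no edge survives scale $\varepsilon$. Every edge is thus reported once, with the required accuracy.

By Lemma 4, the number of processed windows is
$$\sum_j\frac1{p_j}\le\Lambda+\frac{4NK}s=\tilde O(K).$$
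Measurements occur only at scales $\rho>\eta/2$, so each window takes $\tilde O(1/(\varepsilon\eta))$ slots. The new sweep never calls the old guide. ■

Our policy starts from the $1$-guide and applies Update repeatedly. If it reaches a guide of accuracy at most $1/T$, it plays that guide's matching from then on. If a subroutine fails or would exceed its resource bound, it plays a fixed schedule from then on. Propositions 1 and 2 yield the main result.

**Theorem 1** *For every fixed $\delta>0$, all $N\le K$ and all $T$, the policy performs $O(N)$ operations in every slot, stores at most $N^{1+\delta}(\log KT)^{O_\delta(1)}$ words, and satisfies*
$$\mathcal R(T)\le N\sqrt{KT}\,(\log KT)^{O_\delta(1)}.$$
*The last two bounds hold up to constant factors depending only on $\delta$.*

**Proof:** The resource bounds hold by construction. The phase of accuracy $\varepsilon$ lasts at most $\Gamma K/\varepsilon^2$ slots, where $\Gamma=\tilde O(1)$. If slot $t$ belongs to this phase, then $t\le2\Gamma K/\varepsilon^2$, that is, $\varepsilon\le\sqrt{2\Gamma K/t}$.

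A slot in which $\mathbf a^\circ$ is played costs at most $2\varepsilon N$. Charge each drawn matching to the slot in which its drawing starts. At most one starts per slot, and its conditional expected gap is at most $70\varepsilon N$ as long as no failure has occurred. Failures and the slots after the last phase contribute $O(N)$. Therefore
$$\mathcal R(T)\le72N\sum_{t=1}^T\sqrt{2\Gamma K/t}+O(N)=\tilde O(N\sqrt{KT}).\qquad■$$

A stopping rule gives a gap-dependent bound as well. At the start of each phase, run Sweep$(\varepsilon)$ and count the edges with $z(e)-w_e\le17\varepsilon N$, storing the first $N$. If there are exactly $N$, play them from then on.

**Theorem 2** *With this rule, Theorem 1 still holds. If every schedule other than $\mathbf a^*$ has gap at least $\Delta>0$, then also $\mathcal R(T)=\tilde O(N^3K/\Delta)$. The policy need not know $\Delta$.*

**Proof:** By (1), every edge of an optimal schedule has $r(e)\le16\varepsilon N$, so it is counted. The rule therefore stops only at an optimal schedule.

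Let $\varepsilon<1$ and $e\notin\mathbf a^*$. The sweep reports $e$ at a scale $\rho\le4r(e)$. The corresponding $x'$ of Lemma 6 is an average of matchings, and those containing $e$ have gap at least $\Delta$. Hence $\xi_\rho\Delta=O(\varepsilon N)$, which gives $\Delta=\tilde O(Nr(e))$.

The rule thus stops in a phase with $1/\varepsilon=\tilde O(N^2/\Delta)$, unless the phases end earlier. A phase of accuracy $\varepsilon$ costs $\tilde O(NK/\varepsilon)$, and these costs sum geometrically. ■

## V Lower Bounds

The following bounds use standard arguments. We include them to show how close Theorem 1 is to optimal.

**Proposition 3** *(a) For $T\ge K$, every policy has regret $\Omega(N\sqrt{KT})$ on some instance.*

*(b) Suppose that each schedule is computed from the slot number, fresh randomness, and a state of at most $\frac N2\log_2(K/11)-1$ bits. Then the regret is at least $NT/4$ on some instance.*

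**Proof:** (a) Give each user $i$ an independent uniform channel $k_i$. Let the rewards be independent Bernoulli variables, with mean $\frac12+\zeta$ on the edges $(i,k_i)$ and $\frac12$ elsewhere, where $\zeta=c\sqrt{K/T}$. The expected number of distinct $k_i$ is at least $0.63N$. Hence $\mathbb EV^*\ge N/2+0.63\zeta N$.

Fix $i$ and the other users' channels, and compare with the instance in which all means of user $i$ equal $\frac12$. As in [20], Pinsker's inequality and averaging over $k_i$ bound the expected number of plays of $(i,k_i)$ by $T/K+O(\zeta T\sqrt{T/K})$. For a small constant $c$, this is at most $0.55T$. The average regret is at least $0.08\zeta NT$.

(b) Give reward 1 to the edges of a uniformly random schedule and 0 to all others. A fixed schedule shares at least $n=\lceil N/2\rceil$ edges with it with probability at most
$$\frac{2^N}{K(K-1)\cdots(K-n+1)}\le(11/K)^{N/2}.$$
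Fix a slot and its fresh randomness, and take a union bound over the states. With probability at least $1/2$, every possible output has gap at least $N/2$. ■

## VI Conclusion

We have shown that learning a user-channel assignment at a near-optimal rate requires neither a table of estimates nor more than linear work per slot. A small set of prices and sampled edges suffices to measure every other edge again when it is needed.

The result is asymptotic. The logarithmic factors are large and unoptimized, so a table remains cheaper in small networks. We have not removed the factor $N^\delta$ from the memory, and the gap-dependent bound is a factor $\tilde O(N)$ above that of [3]. Closing these gaps, and treating matchings in general graphs, remain open.

## References

[1] S. Kang, "Low-complexity learning for dynamic spectrum access in multi-user multi-channel networks," Master's thesis, UNIST, 2018.

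[2] Y. Gai, B. Krishnamachari, and R. Jain, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations," *IEEE/ACM Transactions on Networking*, 2012.

[3] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *AISTATS*, 2015.

[4] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," in *INFOCOM*, 1998.

[5] J. Kim, M. Vojnović, and M. Oh, "Oracle-efficient combinatorial semi-bandits," in *NeurIPS*, 2025.

[6] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," in *NeurIPS*, 2021.

[7] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," in *AISTATS*, 2018.

[8] K. J. Ahn and S. Guha, "Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints," in *SPAA*, 2015.

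[9] S. Assadi, "A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching," in *SOSA*, 2024.

[10] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian, "Semi-streaming bipartite matching in fewer passes and optimal space," in *SODA*, 2022.

[11] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, 1995.

[12] D. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *ICML*, 2020.

[13] S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii, "Filtering: A method for solving graph problems in MapReduce," in *SPAA*, 2011.

[14] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *Journal of the ACM*, 2004.

[15] T. Saranurak and D. Wang, "Expander decomposition and pruning: Faster, stronger, and simpler," in *SODA*, 2019.

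[16] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *Journal of the ACM*, 2006.

[17] J. Edmonds and R. M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *Journal of the ACM*, 1972.

[18] A. B. Owen, "Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences," in *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 1995.

[19] E. A. Dinic, "Algorithm for solution of a problem of maximum flow in networks with power estimation," *Soviet Mathematics Doklady*, 1970.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.
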